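# Guess Who Acted: How Many Episodes Does Reinforcement Learning under Latent Dynamics Need?

Claude

*Autonomous unpublished manuscript*

## Abstract

Agents that act from rich observations often model the dynamics of a latent state and leave the observations unmodeled. Amortila et al. (2024a) showed that this can make a tractable control problem intractable. They obtained a polynomial bound under *pushforward coverability* and left the role of ordinary *coverability* open. We determine the minimax sample complexity of this problem to leading order in the accuracy $\varepsilon$, up to one logarithmic factor. For horizon $H$, coverability $C$, latent model class $\mathcal M$ and encoder class $\Phi$, it suffices to use $O(HC\log(|\mathcal M||\Phi|)/\varepsilon^2)$ episodes plus a term of order $\varepsilon^{-3/2}$. Pushforward coverability enters only the second term, and the emission process is unrestricted. A lower bound matches the first term up to a factor $\log(HC)$, even when the latent model is known. The algorithm adapts the likelihood-plus-entropy objective of action-conditioned joint-embedding predictive architectures (JEPAs). In our form of the objective, the learner guesses which episode produced each observation, and the emission law cancels from the answer.

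## 1 Introduction

A latent world model consists of an encoder and an action-conditioned transition model on the encoder's outputs. JEPAs train the two without ever generating an observation. Liu, Huang and Shi (2026) analyze an objective that adds an entropy term to the latent transition likelihood. At its optimum, the ratio of the transition density to the marginal density is the same for the learned representation as for the true state. They use this identity to identify latent causal variables.

The statistical cost of *control* with such a model is less well understood. Amortila et al. (2024a) call a class of latent dynamics *statistically modular* if it stays learnable when seen through an unknown encoder from a known class. They prove that most classes studied in reinforcement learning (RL) are not modular. Their general positive result is polynomial in the pushforward coverability $\Gamma$, which measures how many next states are distinguishable from *all* current states. They list as open the case of a model class with small coverability $C$, which measures only how much *policies* can change the state distribution. The ratio $\Gamma/C$ can be arbitrarily large, and to our knowledge the optimal rate was not known under either condition. We therefore ask:

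> How many episodes does RL under latent dynamics need, and how can that number be attained without modeling observations?

Our contributions are as follows.

- In Sec. 2, we give a form of the JEPA objective with a finite-sample guarantee that depends on neither the emission nor the number of latent states.
- In Sec. 3, we show that the leading term of the sample complexity is $HC\log(|\mathcal M||\Phi|)/\varepsilon^2$, up to a factor $\log(HC)$. This gives the optimal rate for pushforward-coverable dynamics. It also answers the coverability question affirmatively at high accuracy. We do not remove $\Gamma$ from the lower-order term.
- In Sec. 4, we describe the algorithm, which converts the learned model into weights on the recorded episodes.

## 2 A Latent-Dynamics Model and a Contrastive Objective

We first state the learning problem and then derive an objective from which the emission cancels.

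### 2.1 Setup: RL under Latent Dynamics

A latent MDP $M$ has a finite state space $\mathcal S$ of arbitrary size, $A$ actions and horizon $H$. Its states follow $s_h\sim P^M_h(\cdot\mid s_{h-1},a_{h-1})$. Given the states and actions, the rewards are independent, and the law of $r_h$ depends on $(s_h,a_h)$. Rewards are nonnegative and sum to at most one on every trajectory.

The learner sees $x_h\sim\psi_h(\cdot\mid s_h)$, which takes values in a countable set. Different states have disjoint emission supports, so $s_h=\phi^\star_h(x_h)$ for an encoder $\phi^\star$. The learner knows finite classes $\mathcal M\ni M^\star$ and $\Phi\ni\phi^\star$, and nothing else about $\psi$. It interacts through complete episodes, without resets.

Write $F=\mathcal M\times\Phi$ and $y=(x,a)$. For $f=(M,\phi)$, let
$$k_h^f(y,x')=P^M_h\big(\phi_h(x')\mid\phi_{h-1}(x),a\big).$$
With $\nu_h(x')=\psi_h(x'\mid\phi_h^\star(x'))$, the observed transition kernel is
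$$P_h(x'\mid y)=k^\star_h(y,x')\,\nu_h(x').\tag{1}$$
For $h=1$ we use a dummy $y_0$, set $k^f_1\equiv1$, and let $\nu_1$ be the law of $x_1$.

Policies are randomized and Markov in the observation. We write $J(\pi)$ for the value of $\pi$, and $d_h^\pi(x)$ and $d^\pi_h(x,a)$ for its occupancies. A *design* $p$ is a finitely supported distribution over policies, with occupancy $d^p_h$. A *batch* of size $n$ draws policies $\rho^1,\dots,\rho^n$ independently from $p$ and runs each once. Superscripts index its episodes.

### 2.2 A Likelihood-Plus-Entropy Objective

Given a batch and a hypothesis $f=(M,\phi)$, put $z_h^i=\phi_h(x^i_h)$. Let $\hat f$ minimize
$$\ell(f)=\sum_{h=2}^H\sum_{i=1}^n\Big[-\log P^M_h(z_h^i\mid z^i_{h-1},a^i_{h-1})+\log\frac1n\sum_{j=1}^nP^M_h(z_h^i\mid z^j_{h-1},a^j_{h-1})\Big],\tag{2}$$
with $\ell(f)=\infty$ if $f$ gives an observed transition probability zero. The first term rewards prediction. The second is minus an estimate of the entropy of $z_h$, and it penalizes collapse.

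These are the two principles of Liu et al. (2026). Their contrastive term compares one past with alternative futures, whereas ours compares one future with alternative pasts. To see why this matters, define the *attribution*
$$b^f_h(i\mid x)=\frac{k^f_h(y^i_{h-1},x)}{\sum_jk^f_h(y^j_{h-1},x)},$$
taken to be $1/n$ if the denominator vanishes. Up to a constant, $\ell(f)=-\sum_{h,i}\log b^f_h(i\mid x^i_h)$. Let $N_h(x)=\frac1n\sum_jP_h(x\mid y_{h-1}^j)$. Eq. (1) gives
$$\tfrac1nP_h(x\mid y^i_{h-1})=N_h(x)\,b^\star_h(i\mid x).\tag{3}$$
This is a finite-sample form of their ratio identity. The emission appears only in $N_h$, and the loss does not involve $N_h$.

For nonnegative measures on a countable set, let $D(p,q)=\|\sqrt p-\sqrt q\|_2$. We regard $N_hb_h^f$ as a distribution on pairs $(i,x)$.

**Theorem 2.1.** *With probability at least $1-|F|e^{-t}$,*
$$\sum_hD^2\big(N_hb_h^{\hat f},\,N_hb_h^\star\big)\le 2t/n.$$

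*Proof.* See Appendix C.

**Potential for Policy Evaluation.** Theorem 2.1 does not say that $\hat f$ recovers the latent state, or that rolling out its latent model predicts values. It says that $\hat f$ knows which recorded pasts could have led to each observation. This turns out to be enough to evaluate policies at the optimal rate.

## 3 Sample Complexity Analysis: Answering How Many

The bounds involve two parameters of the true latent MDP. We assume the learner knows both, for instance by taking their maxima over $\mathcal M$.

**Assumption 3.1** (Coverability; Xie et al., 2023). For every $h$, we have $\sum_{s,a}\sup_\pi d_h^{\pi}(s,a)\le C$, where the supremum is over all policies of $M^\star$.

Intuitively, $C$ counts the different places to which the agent can steer.

**Assumption 3.2** (Pushforward coverability). For every $h\ge2$ there is a distribution $\mu_h$ with $P_h^{M^\star}(s'\mid s,a)\le\Gamma\mu_h(s')$ for all $s,a,s'$.

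This always holds with $\Gamma=|\mathcal S|$, and it implies Assumption 3.1 with $C=A\Gamma$. To see the gap between the two, append to the state an uncontrolled variable that is drawn from a large set and then stays fixed. This leaves $C$ unchanged and multiplies $\Gamma$ by the size of the set.

**Theorem 3.3.** *Let $\Pi_0$ be a finite class of policies, let $\varepsilon,\delta\in(0,1/2)$, and put $L=\log(|F||\Pi_0|/\delta)$. Under Assumptions 3.1 and 3.2, the algorithm of Sec. 4 uses*
$$O\!\left(\frac{HCL}{\varepsilon^2}\right)+\tilde O\!\left(\frac{(AH)^8\,\Gamma^3L}{\varepsilon^{3/2}}\right)$$
*episodes. With probability at least $1-\delta$, its estimates satisfy $|\hat J(\pi)-J(\pi)|\le\varepsilon$ for all $\pi\in\Pi_0$. Here $O$ hides an absolute constant, and $\tilde O$ also hides powers of $\log(H\Gamma/\varepsilon)$.*

*In particular, take $\Pi_0=\{\pi_M\circ\phi:(M,\phi)\in F\}$, where $\pi_M$ is optimal for $M$. Then $L\le2\log(|\mathcal M||\Phi|/\delta)$, and the maximizer of $\hat J$ is $2\varepsilon$-optimal.*

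*Proof.* See Appendix E.

**Theorem 3.4.** *Let $A\ge2$, $R=H(A-1)\ge4$, $m\ge1$ and $\varepsilon\le1/16$. There is a single known latent MDP, with $C=2A$ and $\Gamma=mR+1$, and an encoder class of size $R^m$, for which the following holds. Any algorithm that uses $n$ episodes and returns an $\varepsilon$-optimal policy with probability $3/4$ on every instance has*
$$n\ \ge\ \frac{mR}{384\,\varepsilon^2}\ \ge\ \frac{HC\log|\Phi|}{1536\,\varepsilon^2\log(HC)}.$$

*Proof.* See Appendix F.

**Implication: Answering How Many.** Once $\varepsilon\le1/\mathrm{poly}(A,H,\Gamma)$, the first term of Theorem 3.3 dominates, and the two theorems agree up to a factor $\log(HC)$. The rate is therefore set by coverability. In Theorem 3.4 each encoder determines its emission, so a learner given a full generative model for every hypothesis faces the same bound. To leading order in the worst case, leaving observations unmodeled costs at most a logarithmic factor.

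## 4 From Attribution to Control: Answering How

We evaluate a policy by passing weight from the recorded pairs at one step to the recorded pairs at the next.

**Weights on a Batch.** Fix $f$, a target policy $\pi$ and a cap $B\ge1$. Set $W_0^i=1$ and define recursively
$$U_h(x)=\sum_ib^f_h(i\mid x)W^i_{h-1},\qquad \beta_h(a\mid x)=\sum_ib^f_h(i\mid x)\rho_h^i(a\mid x),$$
$$w_h(x,a)=\min\Big\{B,\frac{U_h(x)\pi_h(a\mid x)}{\beta_h(a\mid x)}\Big\},\qquad W^i_h=w_h(y^i_h).$$
Here $0/0=0$, and a positive number divided by zero is $\infty$. The value estimate and the observed loss of weight are
$$\hat J(\pi)=\frac1n\sum_{h,i}W_h^ir_h^i,\qquad \hat\Lambda(\pi)=\frac1n\sum_{h,i,a}\Big(U_h(x^i_h)\pi_h(a\mid x^i_h)-B\beta_h(a\mid x^i_h)\Big)_+ .$$
The algorithm always uses $f=\hat f$.

For the analysis, let $q_h=N_hU_h\pi_h$ and $e_h=N_hb$-weighted behavior occupancy, that is, $e_h=N_h\beta_h$. These estimate $d^\pi_h$ and $d^p_h$, and they satisfy $e_hw_h=\min\{q_h,Be_h\}$. Let $e^\star_h$ be $e_h$ computed with the true hypothesis. By (3),
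$$e_h^\star(x,a)=\frac1n\sum_iP_h(x\mid y^i_{h-1})\rho^i_h(a\mid x).$$
Define the *leak* and the *second moment* by
$$\Lambda(\pi)=\sum_{h,y}(q_h-Be_h)_+(y),\qquad \Omega(\pi)=\sum_{h,y}e_h^\star(y) w_h(y)^2.$$

**Theorem 4.1.** *Fix a finite policy class $\Pi$, $v>0$ and $t\ge2$. With probability at least $1-6|F||\Pi|e^{-t}$, every $\pi\in\Pi$ with $\Omega(\pi)\le v$ satisfies*
$$|\hat J(\pi)-J(\pi)|\le\Lambda(\pi)+O\big(\sqrt{vt/n}+Bt/n\big).$$

*Proof.* See Appendix D.

This bound uses neither assumption of Sec. 3. It remains to find a design with small leak and with second moment $O(HC)$.

**Candidate Designs.** For $M\in\mathcal M$, let $m_h(s,a)=\sup_\pi d_h^{M,\pi}(s,a)$. Let $\sigma_M$ be a latent policy maximizing $\sum_{h,s,a}m_h(s,a)\log d_h^{M,\sigma}(s,a)$, with the sum restricted to $m_h>0$. Put $\Sigma=\{\sigma_M\circ\phi:(M,\phi)\in F\}$ and $\Pi=\Pi_0\cup\Sigma$.

**The Algorithm.** The tolerance $\tau$, the round limit $K$, the caps $B_1,B_2$ and the batch sizes $n_1,n_2$ are fixed in Appendix E. Write $\pi[l]$ for the policy that follows $\pi$ for $l$ steps and then acts uniformly.

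1. *Stop the leaks.* Start a list $\mathcal L$ with any policy of $\Pi$. Let $p_{\mathcal L}$ be uniform over the $H|\mathcal L|$ policies $\pi[l]$ with $\pi\in\mathcal L$ and $0\le l<H$. Collect a fresh batch of size $n_1$ from $p_{\mathcal L}$, and compute weights with cap $B_1$. If some $\pi\in\Pi$ has $\hat\Lambda(\pi)>11\tau$, append it to $\mathcal L$ and repeat. Use at most $K$ batches.
2. *Reduce the variance.* On the last batch, let $U^\pi$ denote $U$ computed for the target $\pi$. Choose $\hat\sigma\in\Sigma$ to minimize $\max_{\pi\in\Pi}\hat S(\pi,\sigma)$, where
$$\hat S(\pi,\sigma)=\frac1{n_1}\sum_{h,i,a}\ \max_{0\le w\le B_2}\Big\{2w\,U^\pi_h(x_h^i)\pi_h(a\mid x_h^i)-w^2\,U_h^\sigma(x_h^i)\sigma_h(a\mid x_h^i)\Big\}.$$
3. *Evaluate.* Collect a fresh batch of size $n_2$ from the equal mixture of $p_{\mathcal L}$ and $\hat\sigma$. Return $\hat J$, computed with cap $B_2$.

**Implication: Answering How.** The first two stages need occupancies only up to constant factors and a small missing mass. That accuracy costs a polynomial in $\Gamma$ but only $\varepsilon^{-3/2}$. The third stage needs values to additive accuracy $\varepsilon$, and there Theorem 4.1 applies with no factor of $\Gamma$.

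## 5 Conclusion

We determined the leading-order sample complexity of RL under general latent dynamics, up to a logarithmic factor. It is governed by coverability and is attained without an emission model. The main tool is a JEPA objective that contrasts alternative pasts, which turns a latent predictor into importance weights.

# Appendix

## A Related Work

**RL with Rich Observations.** Bounds for Block MDPs multiply their leading term by a polynomial in the number of latent states (Du et al., 2019; Misra et al., 2020; Mhammedi et al., 2023). For Lipschitz latent dynamics, a covering number plays this role (Song et al., 2024). The closest work is Amortila et al. (2024a), whose framework we use and whose bound is polynomial in $\Gamma$. Coverability alone is known to suffice given Bellman completeness (Xie et al., 2023), realizable density ratios and values (Amortila et al., 2024b), or resets and realizable values (Mhammedi et al., 2024). Our setting has no resets. Its Bellman backups and density ratios depend on the unrestricted emission, so they are not known to lie in small classes.

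**JEPAs and Contrastive Estimation.** Liu et al. (2026) and Klindt et al. (2026) study identifiability of the latent state. We take the objective and the ratio identity from the former, and we do not need the state to be identifiable. Loss (2) has the InfoNCE form (van den Oord et al., 2018). Contrastive losses have also been used for exploration in block and low-rank MDPs (Misra et al., 2020; Zhang et al., 2022). Eliminating an unknown base measure by asking which sample a point came from goes back to Vardi (1985) and Geyer (1994).

**Importance Weighting and Exploration.** Our weight recursion is a marginal particle filter (Klaas et al., 2005) with the balance heuristic (Veach and Guibas, 1995), run with a learned kernel. Recursive marginalized weights appear in Xie et al. (2019), and recursively clipped ones in Huang et al. (2023). The design bound in Appendix E is a version of the coverage bound of Amortila et al. (2024c). Appending several uniform actions to a roll-in appears in Agarwal et al. (2020). Our additions are a value bound that needs only the in-sample attribution error, and a way to find the design at lower-order cost.

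## B Limitations

The lower-order term is a large polynomial that we have not optimized. Since it involves $\Gamma$, Theorem 3.3 does not prove statistical modularity under coverability at *every* accuracy when $\Gamma$ is superpolynomial. The lower bound is stated for $C=2A$ and leaves a factor $\log(HC)$. The algorithm enumerates $F$ and $\Pi$, and we make no claim of computational efficiency.

## C Basic Inequalities and Proof of Theorem 2.1

We use three facts about nonnegative measures $p,q$.

- **(H1)** If $T$ is a nonnegative kernel with row sums at most $B$, then $D^2(Tp,Tq)\le BD^2(p,q)$. This follows from Cauchy–Schwarz at each output point.
- **(H2)** Pointwise, $p\le2q+2(\sqrt p-\sqrt q)^2$.
- **(H3)** If $0\le g\le B$, then $|\sum(q-p)g|\le2D(p,q)\sqrt{\sum pg^2}+BD^2(p,q)$. To see this, expand $q-p=2\sqrt p(\sqrt q-\sqrt p)+(\sqrt q-\sqrt p)^2$.

We also use two concentration inequalities.

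- **(C1)** (Freedman, 1975.) Let $X_i$ be martingale differences with $|X_i|\le B$. The probability that their conditional variances sum to at most $v$ while $|\sum X_i|>\sqrt{2vt}+Bt$ is at most $2e^{-t}$.
- **(C2)** Let $X_i\in[0,B]$ be adapted, with sum $X$ and with conditional means summing to $\bar X$. Each of $X\le2\bar X+Bt$ and $\bar X\le2X+2Bt$ fails with probability at most $e^{-t}$. This follows from Markov's inequality, since $e^u\le1+2u$ and $e^{-u}\le1-u/2$ on $[0,1]$.

Let $\mathcal F_h$ be generated by the policies $\rho^i$ and all pairs $y_l^i$ with $l\le h$. Given $\mathcal F_{h-1}$, the pairs $y_h^1,\dots,y_h^n$ are independent. For fixed $f$ and $\pi$, the functions $N_h,b_h^f,U_h,\beta_h,w_h$ are $\mathcal F_{h-1}$-measurable. We apply (C1) and (C2) for each fixed $f$, ordering terms first by $h$ and then by $i$. A union bound then covers $\hat f$.

*Proof of Theorem 2.1.* Fix $f$ and let $\Delta_h=D^2(N_hb_h^f,N_hb_h^\star)$. By (3),
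$$\alpha_i:=\mathbb E\left[\sqrt{\frac{b_h^f(i\mid x_h^i)}{b_h^\star(i\mid x^i_h)}}\ \middle|\ \mathcal F_{h-1}\right]=n\sum_xN_h(x)\sqrt{b_h^f(i\mid x)\,b_h^\star(i\mid x)}.$$
Both $N_hb_h^f$ and $N_hb^\star_h$ have mass one, so $\sum_i\alpha_i=n(1-\Delta_h/2)$. Hence $\prod_i\alpha_i\le\exp\sum_i(\alpha_i-1)=e^{-n\Delta_h/2}$. Conditional independence and iteration over $h$ give
$$\mathbb E\exp\Big(\tfrac12\big(\ell(f^\star)-\ell(f)\big)+\tfrac n2\sum_h\Delta_h\Big)\le1.$$
With probability at least $1-|F|e^{-t}$, the exponent is at most $t$ for every $f$. The theorem follows because $\ell(\hat f)\le\ell(f^\star)$. This is the usual exponential-moment argument for maximum likelihood (Zhang, 2006). ∎

## D Proof of Theorem 4.1

**Proof sketch.** Step I telescopes the error against the true value function. Step II bounds the sampling terms. Step III bounds the terms caused by wrong attribution.

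**Step I: Telescoping.** Let $Q_h,V_h$ be the true value functions of $\pi$, and let $\bar r_h$ be the mean reward. These lie in $[0,1]$ at reachable observations, which are the only ones that occur below. Define
$$T_h=\frac1n\sum_iW_h^iQ_h(y_h^i),\qquad T_h'=\frac1n\sum_iW^i_{h-1}\sum_xP_h(x\mid y^i_{h-1})V_h(x),$$
and $T'_{H+1}=0$. Then $T_1'=J(\pi)$, and Bellman's equation gives $T_h=\frac1n\sum_iW_h^i\bar r_h(y_h^i)+T'_{h+1}$. Therefore
$$\hat J(\pi)-J(\pi)=\frac1n\sum_{h,i}W_h^i\big(r_h^i-\bar r_h(y_h^i)\big)+\sum_h(T_h-T_h').$$
We split each term of the last sum as
$$T_h-T'_h=\underbrace{T_h-\langle e^\star_h,w_hQ_h\rangle}_{\text{(a)}}+\underbrace{\langle e_h^\star-e_h,w_hQ_h\rangle}_{\text{(b)}}+\underbrace{\langle e_hw_h-q_h,Q_h\rangle}_{\text{(c)}}+\underbrace{\langle q_h,Q_h\rangle-T_h'}_{\text{(d)}}.$$
Since $e_hw_h=\min\{q_h,Be_h\}$, the terms (c) sum to a number in $[-\Lambda,0]$.

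**Step II: Sampling error.** The terms (a) sum to $1/n$ times a martingale with increments at most $B$ and total conditional variance at most $n\Omega$. When $\Omega\le v$, (C1) bounds their sum in absolute value by $\sqrt{2vt/n}+Bt/n$.

Let $\hat\Omega=\frac1n\sum_{h\ge1,i}(W_h^i)^2$. By (C2), $\hat\Omega\le2\Omega+B^2t/n$. Given $\mathcal F_H$, the weights are fixed and the rewards are independent. Hoeffding's inequality therefore bounds the reward term by $\sqrt{\hat\Omega t/(2n)}$, except with probability $2e^{-t}$.

**Step III: Attribution error.** By (3),
$$\text{(b)}=\sum_{i,x}N_h(b_h^\star-b_h^{\hat f})\,g_h,\qquad\text{(d)}=\sum_{i,x}N_h(b_h^{\hat f}-b_h^\star)\,g'_h,$$
where
$$g_h(i,x)=\sum_a\rho_h^i(a\mid x)w_h(x,a)Q_h(x,a),\qquad g_h'(i,x)=W^i_{h-1}V_h(x).$$
Both functions lie in $[0,B]$, and both (b) and (d) vanish for $h=1$. Jensen's inequality gives $\sum_{h\ge2,i,x}N_hb_h^\star g_h^2\le\Omega$, and (3) gives $\sum_{h\ge2,i,x}N_hb_h^\star (g'_h)^2\le\hat\Omega$.

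Apply (H3) on the set of triples $(h,i,x)$, together with Theorem 2.1. The terms (b) and (d) contribute at most
$$2\big(\sqrt\Omega+\sqrt{\hat\Omega}\big)\sqrt{2t/n}+4Bt/n.$$
Finally, $\sqrt{\hat\Omega t/n}\le\sqrt{2vt/n}+Bt/n$. Adding the bounds and their failure probabilities proves the theorem. ∎

## E Proof of Theorem 3.3

**Proof sketch.** Step I relates the leak and the second moment to the true occupancies. Step II shows that the first stage ends quickly. Step III shows that the second stage finds a good design. Step IV applies Theorem 4.1.

The parameters are
$$\tau=\frac{\varepsilon}{1000H},\qquad\zeta=\frac\tau{8H},\qquad\theta=\frac1\Gamma\Big(\frac{\tau}{2H}\Big)^{1/4}.$$
Let $K$ be the least positive integer with $K\theta\log2>H\log\big(1+(K+1)\Gamma/\zeta\big)$. For a large absolute constant $c_0$, set
$$B_1=4A^4HK,\quad B_2=32B_1,\quad t_0=\log\frac{12|F||\Pi|}\delta,\quad t_1=\log\frac{14(K+1)H|F||\Pi|^2}{\delta},$$
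$$n_1=\Big\lceil\frac{25H^3A\Gamma B_1t_1}\tau\Big\rceil,\qquad n_2=32n_1+\Big\lceil\frac{c_0H(C+B_2^2\tau)t_0}{\varepsilon^2}\Big\rceil.$$

Lift $\mu_h$ to observations by $\mu_h(x)=\mu_h(\phi_h^\star(x))\nu_h(x)$, and put $\mu_1=\nu_1$. Each $\mu_h$ is then a distribution with $P_h(x\mid y)\le\Gamma\mu_h(x)$.

### Step I: Occupancies up to constant factors

For measures on observation-action pairs, define the excess mass and the capped second moment by
$$\mathrm{Ex}_B(\pi,p)=\sum_{h,y}(d_h^\pi-Bd_h^p)_+(y),\qquad\chi_B(q,e)=\sum_y\max_{0\le w\le B}\{2wq(y)-w^2e(y)\}.$$
The function $\chi_B$ increases in $q$, decreases in $e$, and is at most $\sum q^2/e$. Apply (H2) in both arguments and replace $w$ by $w/4$. This gives
$$\chi_B(q,e)\le8\chi_B(q',e')+4B\,D^2(q,q')+B^2D^2(e,e').\tag{4}$$

**Lemma E.1.** *Let $Y_1,\dots,Y_n$ be independent random measures on a countable set. Suppose $0\le Y_i\le g$ for a fixed measure $g$ of mass $G$. For $t\ge2$, with probability at least $1-e^{-t}$, we have $D^2(\sum Y_i,\sum\mathbb EY_i)\le4Gt$.*

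*Proof.* Fix a point $u$ with $g(u)>0$. Let $X=\sum_iY_i(u)/g(u)$ and $m=\mathbb EX$. Chernoff's bound on either tail at level $a$ is $\exp(-[a\log(a/m)-a+m])$, and the bracket is at least $(\sqrt a-\sqrt m)^2$. Hence $\Pr[(\sqrt X-\sqrt m)^2\ge s]\le2e^{-s}$, which gives $\mathbb E\exp\big((\sqrt X-\sqrt m)^2/2\big)\le3$.

Jensen's inequality with weights $g(u)/G$ then yields $\mathbb E\exp(D^2/2G)\le3$. Markov's inequality completes the proof. ∎

**Lemma E.2.** *Take a batch of size $n$ from a design $p$, with cap $B$. Let $t\ge2$ and $\eta=25H^2A\Gamma Bt/n$. With probability at least $1-5H|F||\Pi|e^{-t}$, the following hold for $f=\hat f$, all $\pi\in\Pi$ and all $h$:*

1. $D^2(q_h,d_h^\pi)\le4\Lambda+6H\eta$;
2. $\Lambda\le2\,\mathrm{Ex}_{B/4}(\pi,p)+3H\eta$;
3. $\mathrm{Ex}_{4B}(\pi,p)\le10H\Lambda+16H^2\eta$;
4. $\Omega\le16\sum_h\chi_B(d_h^\pi,d_h^p)+11HB\eta$;
5. $\hat\Lambda\le2\Lambda+\eta$ *and* $\Lambda\le2\hat\Lambda+\eta$.

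*Proof.* We work on the event of Theorem 2.1. By (H1), $\sum_hD^2(e_h,e_h^\star)\le2t/n$.

The measure $ne_h^\star$ is a sum of $n$ independent measures with mean $d_h^p$. Each is at most $\Gamma\mu_h(x)$ at $(x,a)$. Lemma E.1 with $G=A\Gamma$ and the triangle inequality give
$$D^2(e_h,d_h^p)\le12A\Gamma t/n\le\eta/B.\tag{5}$$

Next we compare $q_h$ with the true occupancy, thinned wherever the weights are capped. Let $\kappa_h=e_hw_h/q_h\in[0,1]$, with $\kappa_h=1$ where $q_h=0$. Write $P_{h+1}g=\sum_yg(y)P_{h+1}(\cdot\mid y)$, and define
$$\tilde q_1=q_1=d_1^\pi,\qquad\tilde q_{h+1}=\pi_{h+1}\cdot P_{h+1}(\kappa_h\tilde q_h).$$
Then $\tilde q_h\le d_h^\pi$. Consider the four measures
$$N_{h+1}U_{h+1},\qquad\frac1n\sum_iW_h^iP_{h+1}(\cdot\mid y_h^i),\qquad P_{h+1}(e_h^\star w_h),\qquad P_{h+1}(e_hw_h).$$
The squared distances between consecutive ones are at most $2Bt/n$, $4B\Gamma t/n$ and $2Bt/n$. The first and third bounds follow from (3), (H1) and Theorem 2.1. The second is Lemma E.1 with $G=B\Gamma$, applied conditionally on $\mathcal F_{h-1}$ for each fixed $f$ and $\pi$.

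The last of the four measures equals $P_{h+1}(\kappa_hq_h)$. So (H1) gives $D(q_{h+1},\tilde q_{h+1})\le D(q_h,\tilde q_h)+5\sqrt{B\Gamma t/n}$, and hence
$$D^2(q_h,\tilde q_h)\le\eta.\tag{6}$$

*Claim 1.* The mass of $d_h^\pi-\tilde q_h$ is $\sum_{l<h}\langle1-\kappa_l,\tilde q_l\rangle$. By (H2) and (6), it is at most $2\Lambda+2H\eta$. This mass bounds $D^2(\tilde q_h,d_h^\pi)$, and the triangle inequality with (6) gives the claim.

*Claim 2.* By (H2) and $\tilde q_h\le d^\pi_h$,
$$(q_h-Be_h)_+\le2\big(d_h^\pi-\tfrac B4d_h^p\big)_++2\big(\sqrt{q_h}-\sqrt{\tilde q_h}\big)^2+B\big(\sqrt{e_h}-\sqrt{d_h^p}\big)^2.$$
Sum over $h$ and $y$, and use (5) and (6).

*Claim 3.* In the same way,
$$(d_h^\pi-4Bd_h^p)_+\le2(q_h-Be_h)_++2\big(\sqrt{q_h}-\sqrt{d_h^\pi}\big)^2+4B\big(\sqrt{e_h}-\sqrt{d_h^p}\big)^2.$$
Sum, and use Claim 1 and (5).

*Claim 4.* Since $e_hw_h\le q_h$, we have $\sum_ye_hw_h^2\le\chi_B(q_h,e_h)$. So (H2) gives $\Omega\le2\sum_h\chi_B(q_h,e_h)+4B^2t/n$. By (4), (5), (6) and $\tilde q_h\le d^\pi_h$, each $\chi_B(q_h,e_h)$ is at most $8\chi_B(d_h^\pi,d_h^p)+5B\eta$.

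*Claim 5.* The $(h,i)$ terms of $n\hat\Lambda$ lie in $[0,B]$, and their conditional means sum to $n\Lambda$. Apply (C2). ∎

We apply Lemma E.2 with $t=t_1$ to each of the at most $K+1$ batches, conditionally on the earlier ones. The batch sizes ensure $H\eta\le\tau$ in every batch.

### Step II: The first stage ends quickly

For $0\le l<h$, let $G_{h,l}(x)=\sum_{\pi'\in\mathcal L}d_h^{\pi'[h-1-l]}(x)$. Thus $G_{h,0}$ is the total occupancy of the list. For a policy $\pi$, let
$$E_h=\{x:d_h^\pi(x)>G_{h,0}(x)+\zeta\mu_h(x)\}.$$
The next lemma says that mass can stay uncovered only by entering these sets four times in a row.

**Lemma E.3.** *If $\mu_h(E_h)\le\theta$ for all $h$, then $\mathrm{Ex}_{A^4H|\mathcal L|}(\pi,p_{\mathcal L})\le\tau$.*

*Proof.* We show by induction on $j$ that for every $h$,
$$d_h^\pi(x)\le\sum_{l<\min(j,h)}A^lG_{h,l}(x)+\xi_{h,j}(x),\tag{7}$$
where $\xi_{h,j}\ge0$ has mass at most $j\zeta+(\Gamma\theta)^j$.

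For $j=0$, take $\xi_{h,0}=d_h^\pi$. For $h=1$ and $j\ge1$, use $d_1^\pi\le G_{1,0}$. For $h\ge2$, we have
$$d_h^\pi\le G_{h,0}+\zeta\mu_h+\mathbf 1_{E_h}\,P_h(\pi_{h-1}d^\pi_{h-1}).$$
Insert (7) for $(h-1,j)$. Any action distribution is at most $A$ times the uniform one, so $P_h(\pi_{h-1}G_{h-1,l})\le AG_{h,l+1}$. Also $P_h(E_h\mid y)\le\Gamma\theta\le1$ for every $y$. The new remainder therefore has mass at most $\zeta+\Gamma\theta\big(j\zeta+(\Gamma\theta)^j\big)$, which proves (7) for $j+1$.

Now take $j=4$. Each policy $\pi'[h-1-l]$ acts uniformly at step $h$. So the sum in (7) is at most $A^4H|\mathcal L|\,d_h^{p_{\mathcal L}}(x,a)$ for every $a$. Multiplying (7) by $\pi_h(a\mid x)$ and summing bounds the excess by $H\big(4\zeta+(\Gamma\theta)^4\big)=\tau$. ∎

Suppose $|\mathcal L|\le K$ and $\hat\Lambda(\pi)>11\tau$. Claims 5 and 2 give $\Lambda>5\tau$ and $\mathrm{Ex}_{B_1/4}(\pi,p_{\mathcal L})>\tau$. By Lemma E.3, some $h$ has $\mu_h(E_h)>\theta$. Appending $\pi$ therefore raises the potential
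$$\sum_{h,x}\mu_h(x)\log\Big(1+\frac{G_{h,0}(x)}{\zeta\mu_h(x)}\Big)$$
by at least $\theta\log2$.

The potential lies in $[0,H\log(1+|\mathcal L|\Gamma/\zeta)]$. By the choice of $K$, there cannot be $K$ such increases. So within $K$ batches there is one in which $\hat\Lambda\le11\tau$ for every $\pi\in\Pi$. For that batch, Claims 5, 1 and 3 give
$$\Lambda\le23\tau,\qquad D^2(q_h^\pi,d_h^\pi)\le98\tau,\qquad\mathrm{Ex}_{4B_1}(\pi,p_{\mathcal L})\le246H\tau.\tag{8}$$

### Step III: The second stage finds a good design

We first show that $\sigma^\star=\sigma_{M^\star}\circ\phi^\star$ is a good candidate. The latent occupancies form a compact convex set, and each of its points comes from a Markov policy. The uniform policy has positive occupancy wherever $m_h>0$. Hence $\sigma_{M^\star}$ exists and has positive occupancy there too. Its first-order optimality condition reads
$$\sum_{h,s,a}m_h(s,a)\frac{d_h^{\bar\pi}(s,a)}{d_h^{\sigma^\star}(s,a)}\le\sum_{h,s,a}m_h(s,a)\le HC$$
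for every latent policy $\bar\pi$.

A policy $\pi$ on observations has the same latent occupancies as $\bar\pi_h(a\mid s)=\sum_x\psi_h(x\mid s)\pi_h(a\mid x)$. Note that $m_h(s,a)=\sup_{\pi}d^\pi_h(s)$ for every $a$. With $s=\phi^\star_h(x)$, we therefore have
$$d_h^\pi(x,a)\le m_h(s,a)\psi_h(x\mid s),\qquad d_h^{\sigma^\star}(x,a)=d_h^{\sigma^\star}(s,a)\psi_h(x\mid s).$$
It follows that
$$\sum_h\chi_{B_2}(d_h^\pi,d_h^{\sigma^\star})\le\sum_{h,y}\frac{d_h^\pi(y)^2}{d_h^{\sigma^\star}(y)}\le HC.\tag{9}$$

The $(h,i)$ terms of $n_1\hat S(\pi,\sigma)$ lie in $[0,2B_1B_2]$. Their conditional means sum to $n_1\sum_h\chi_{B_2}(q_h^\pi,q_h^\sigma)$. Apply (C2) with $t=t_1$ to all $f,\pi,\sigma$ and all batches of the first stage. Then apply (4) in both directions, using (8).

This shows that each of $\hat S(\pi,\sigma)$ and $\sum_h\chi_{B_2}(d_h^\pi,d_h^\sigma)$ is at most an absolute constant times the other, plus $O(HB_2^2\tau)$. By the choice of $\hat\sigma$ and (9),
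$$\max_{\pi\in\Pi}\sum_h\chi_{B_2}(d_h^\pi,d_h^{\hat\sigma})=O\big(H(C+B_2^2\tau)\big).\tag{10}$$

### Step IV: The final batch

The final design $p$ has $d_h^p=\frac12(d_h^{p_{\mathcal L}}+d_h^{\hat\sigma})$. Hence $\mathrm{Ex}_{B_2/4}(\pi,p)\le\mathrm{Ex}_{4B_1}(\pi,p_{\mathcal L})$. Claim 2 and (8) give $\Lambda\le495H\tau\le\varepsilon/2$.

Replacing $w$ by $w/2$ shows that $\chi_B(q,e/2)\le2\chi_B(q,e)$. So Claim 4 and (10) give $\Omega\le v$ for a deterministic $v=O(H(C+B_2^2\tau))$.

Apply Theorem 4.1 with this $v$ and with $t=t_0$. For $c_0$ large enough, its remaining terms are at most $\varepsilon/2$. The total failure probability is at most
$$7(K+1)H|F||\Pi|^2e^{-t_1}+6|F||\Pi|e^{-t_0}=\delta.$$

It remains to count episodes. We have $t_0=O(L)$, $K=\tilde O(H^{3/2}\Gamma\varepsilon^{-1/4})$ and $B_2=\tilde O(A^4H^{5/2}\Gamma\varepsilon^{-1/4})$. Thus
$$Kn_1+n_2=O\Big(\frac{HCL}{\varepsilon^2}\Big)+\tilde O\Big(\frac{(A^5H^8\Gamma^3+A^8H^5\Gamma^2)L}{\varepsilon^{3/2}}\Big).$$
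The last assertion of the theorem holds because $\pi_{M^\star}\circ\phi^\star$ is optimal in the observed MDP. ∎

## F Proof of Theorem 3.4

The proof hides a contextual bandit in the encoder, as in the bandit construction of Amortila et al. (2024a). The testing argument follows Auer et al. (2002) and Agarwal et al. (2012).

**Step I: Construction.** The latent states are the pairs $(z,s)\in[m]\times\mathbb Z_R$, together with an absorbing state $\bot$ that gives no reward. The initial pair is uniform. One action keeps the state and gives no reward.

Identify the other $R$ pairs $(h,a)$ with $\mathbb Z_R$, and call them arms. Playing arm $j$ in state $(z,s)$ leads to $\bot$ and gives a Bernoulli reward of mean $\frac12+4\varepsilon\mathbf 1\{j=s\}$. Assumptions 3.1 and 3.2 hold with $C=2A$ and $\Gamma=mR+1$.

For $\omega\in\mathbb Z_R^m$, let state $(z,s)$ emit $(z,s-\omega_z)$, and let $\bot$ emit $\bot$. The inverse maps form a class of $R^m$ encoders. The observation $(z,c)$ is uniform whatever $\omega$ is. Call $j-c$ the *offset* of arm $j$. The better arm in context $z$ is then the one with offset $\omega_z$.

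A policy that plays the better arm with probability $u$ has value at most $\frac12+4\varepsilon u$. It is $\varepsilon$-optimal only if $u\ge3/4$. A successful algorithm therefore has $\mathbb Eu\ge9/16$ for every $\omega$.

**Step II: Testing.** Fix $z$ and the coordinates of $\omega$ other than $\omega_z$. Let $\mathbb P_j$ be the law of the interaction when $\omega_z=j$. Let $\mathbb P_\varnothing$ be the law when all arms of context $z$ have mean $\frac12$.

Let $T_j$ count the plays of offset $j$ in context $z$. Let $u_j$ be the probability that the output policy plays offset $j$ given context $z$. Then $\sum_ju_j\le1$ and $\sum_j\mathbb E_\varnothing T_j\le n/m$. For $\varepsilon\le1/16$,
$$\mathrm{KL}(\mathbb P_\varnothing\|\mathbb P_j)=-\tfrac12\log(1-64\varepsilon^2)\,\mathbb E_\varnothing T_j\le48\varepsilon^2\,\mathbb E_\varnothing T_j.$$
Pinsker's and Jensen's inequalities give
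$$\frac1R\sum_j\mathbb E_ju_j\le\frac1R+\sqrt{\frac{24\varepsilon^2n}{mR}}.$$
If $n\le mR/(384\varepsilon^2)$, the right side is at most $\frac12$. Averaging over $z$ and the other coordinates gives $\mathbb Eu\le\frac12$ for a uniform $\omega$, which contradicts Step I.

The second inequality of the theorem follows from $m=\log|\Phi|/\log R$ and $HC/4\le R\le HC$. ∎
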